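\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}

\title{\bf Universal boundary controls for the Ginzburg--Landau system in superconductivity}
\author{Claude}
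\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which states of a three-dimensional superconductor can be produced by a real de Gennes coefficient on its surface, a control that injects no current. The sample is smooth and bounded with connected boundary, and the magnetic potential is defined on a larger bounded convex set. We construct a single sequence of smooth coefficients with the following property. For every $H^1$ applied field that is curl-free in the sample, every solution of the magnetic Ginzburg--Landau system that is smooth up to the boundary is a limit of critical points of the corresponding energies. The convergence is smooth on compact subsets of the sample, up to gauge. Solutions that are strictly stable under their own Dirichlet data are limits of local minimizers, and unstable solutions are not. The Ginzburg--Landau parameter and the size of the solution are arbitrary. We obtain no bound on the coefficients.
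\end{abstract}

\section{Introduction}

This article concerns the states of a superconductor that can be produced by acting on its surface alone. We begin with the model. A sample $\Omega\subset\R^3$ is described by an order parameter $\psi$ and a magnetic potential $A$. With $D_A=\nabla-iA$ and in suitable units, an equilibrium satisfies the Ginzburg--Landau system
\begin{equation}\label{GL}
\left\{\begin{array}{ll}
-D_A^2\psi+\kappa^2(|\psi|^2-1)\psi=0,&\text{in }\Omega,\\[4pt]
\curl\curl A=\im(\bar\psi D_A\psi),&\text{in }\Omega,
\end{array}\right.
\end{equation}
where $\kappa>0$ depends on the material. Let $\Gamma=\partial\Omega$, with outer normal $\nu$, let $A$ be defined on a larger set $\Omega_1$, and let $B_0$ be an applied field with no sources in $\Omega$. The energy is
\begin{equation}\label{energy}
G_{\gamma,B_0}(\psi,A)=I(\psi,A)+\int_{\Omega_1}|\curl A-B_0|^2+\int_\Gamma\gamma|\psi|^2,
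\end{equation}
where
$$I(\psi,A)=\int_\Omega|D_A\psi|^2+\frac{\kappa^2}{2}(1-|\psi|^2)^2.$$
The real function $\gamma$ models the material in contact with the sample \cite{dG}. Negative values model enhanced surface superconductivity \cite{FJ,Ka}. Critical points of \eqref{energy} satisfy \eqref{GL}, Amp\`ere's law in $\Omega_1$, and the de Gennes condition
\begin{equation}\label{deG}
\nu\cdot D_A\psi+\gamma\psi=0\quad\text{on }\Gamma.
\end{equation}

Botelho and Barros \cite{BB} take $u=i\nu\cdot D_A\psi$ as a control, and prove that an optimal control exists for a regularized problem of tracking a given density. An earlier existence result, for a scalar equation, is in \cite{GHS}. Such results do not say which targets can be approached, and at first sight few can. Amp\`ere's law, imposed weakly across $\Gamma$, forces the normal current to vanish. Hence $u=-i\gamma\psi$ with $\gamma$ real wherever $\psi\ne0$, so the control is in effect one real function. In contrast, the Dirichlet data of \eqref{GL} are three real functions modulo gauge, and a general solution carries current through $\Gamma$.

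We prove that these restrictions cannot be seen in the interior. For a smooth sample with connected boundary, every solution of \eqref{GL} that is smooth on $\overline\Omega$ is a locally smooth limit, up to gauge, of critical points of \eqref{energy}. If it is strictly stable under its own Dirichlet data, it is a limit of local minimizers. Moreover, \emph{one sequence of coefficients serves for all targets and all admissible applied fields}. The target is selected by the winding numbers of $\psi$ around small discs of the surface.

The closest realization theorem we know is due to Enciso and Peralta-Salas \cite{EP}. They construct small solutions of \eqref{GL} with prescribed braided vortices in a cylinder, with the natural condition on the lateral surface. Local minimizers of particular kinds have been obtained in three dimensions from the topology of the sample \cite{JM,RS}, from its shape when $\kappa$ is large \cite{JMS}, and near the Meissner state (see \cite{Ro} for a recent result). We know of no earlier result that approximates arbitrary solutions.

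Several ideas in the proof come from elsewhere. Determining a closure of energies by successive homogenizations follows Camar-Eddine and Seppecher \cite{CS}. The critical scaling for thin wires comes from \cite{CM,BeB}; see \cite{CCZ} for recent work with Robin conditions. We also use the substitution of Lassoued and Mironescu \cite{LM}, and dipoles in the spirit of \cite{BCL}. Local minimizers and saddle points were obtained from Gamma-convergence in \cite{KS} and \cite{JS}, respectively. The study of the set of all solutions through unique continuation is modelled on \cite{Wh}.

\section{A universality result for the related control problem}

Let $\Omega\subset\R^3$ be a bounded $C^\infty$ domain with connected boundary $\Gamma$. Let $\Omega_1\supset\overline\Omega$ be open, bounded and convex, and let $\kappa>0$. We write $d=\dist(\cdot,\Gamma)$, and a subscript $T$ denotes the tangential part on $\Gamma$. An applied field $B_0$ is \emph{admissible} if $B_0\in H^1(\Omega_1;\R^3)$ and $\curl B_0=0$ in $\Omega$. As in \cite{BB}, the state space is
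$$\HH=H^1(\Omega;\C)\times\mathcal A,\qquad \mathcal A=\{A\in H^1(\Omega_1;\R^3):\ \dv A=0,\ A\cdot\nu=0\text{ on }\partial\Omega_1\}.$$

A \emph{smooth solution} is a pair $\xx=(\psi,A)\in C^\infty(\overline\Omega)$ that satisfies \eqref{GL}. No boundary condition is imposed. To define its stability, put
$$E(\psi,A)=I(\psi,A)+\int_\Omega|\curl A|^2\quad\text{on}\quad\cP=H^1(\Omega;\C)\times H^1(\Omega;\R^3),$$
$$\cH=H^1_0(\Omega;\C)\times\mathcal V,\qquad\mathcal V=\{a\in H^1(\Omega;\R^3):\ \dv a=0,\ a_T=0\}.$$
Thus $\cH$ consists of the gauge-fixed variations that preserve the Dirichlet data $(\psi|_\Gamma,A_T)$. We call $\xx$ \emph{stable}, \emph{strictly stable} or \emph{nondegenerate} if the form $E''(\xx)$ on $\cH$ is nonnegative, is positive definite, or has trivial kernel, respectively.

We say that $(\psi_n,A_n)$ converges to $\xx$ \emph{up to gauge} if there are $\phi_n\in C^\infty(\Omega;\R)$ such that $(e^{i\phi_n}\psi_n,A_n+\nabla\phi_n)\to\xx$ in $C^\infty_{\rm loc}(\Omega)$.

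\begin{thm}\label{main}
There is a sequence $\gamma_n\in C^\infty(\Gamma;\R)$, depending only on $\Omega$, $\Omega_1$ and $\kappa$, such that the following holds for every admissible $B_0$ and every smooth solution $\xx$.
\begin{enumerate}
\item[(i)] There are critical points $\xx_n\in\HH$ of $G_{\gamma_n,B_0}$ that converge to $\xx$ up to gauge.
\item[(ii)] If $\xx$ is strictly stable, the $\xx_n$ can be chosen to be local minimizers of $G_{\gamma_n,B_0}$ in $\HH$.
\item[(iii)] If $\xx$ is not stable, it is not a limit up to gauge of local minimizers, for this or any other sequence of smooth coefficients.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor}
For every admissible $B_0$, including $B_0=0$, the same energies $G_{\gamma_n,B_0}$ have
\begin{enumerate}
\item[(a)] local minimizers converging up to gauge to the field-free state $(1,0)$;
\item[(b)] for each $b>\kappa^2$, local minimizers converging up to gauge to the normal state $(0,bx_1e_2)$, whose field is $be_3$;
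\item[(c)] for each smooth link in $\Omega$ and all large $n$, a local minimizer such that a union of components of $\{\psi=0\}$ is isotopic in $\Omega$ to that link.
\end{enumerate}
\end{cor}

The proof has five parts. A suitable $\gamma$ first creates a superconducting sheet on $\Gamma$ (Section \ref{s:wires}). Pairs of holes with opposite windings then shift the equilibrium of the sheet by an arbitrary tangent field (Section \ref{s:dipoles}). Oscillating phases and a stiff limit give every Dirichlet problem (Section \ref{s:dirichlet}). Nondegenerate solutions of that problem persist (Section \ref{s:persist}). Finally, nondegenerate solutions are dense (Section \ref{s:dense}).

\subsection{Preliminaries}\label{s:prelim}

We use two Friedrichs inequalities \cite{ABDG}. Since $\Omega_1$ is convex, an $L^2$ field with $L^2$ curl, zero divergence and zero normal trace lies in $\mathcal A$ and satisfies $\|A\|_{H^1}\le C\|\curl A\|_2$. Since $\Gamma$ is connected, the same inequality holds on $\mathcal V$.

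For $A\in L^2(\Omega_1)$, let $\nabla\phi_A$ be its orthogonal projection onto gradients, with $\phi_A$ of zero mean. The map $\Pi(\psi,A)=(e^{-i\phi_A}\psi,A-\nabla\phi_A)$ is continuous from $H^1(\Omega)\times H^1(\Omega_1)$ to $\HH$ and preserves \eqref{energy}. On $\HH$ each $G_{\gamma,B_0}$ is coercive and weakly lower semicontinuous, and satisfies the Palais--Smale condition. We abbreviate $G_\gamma=G_{\gamma,0}$ and $G=G_{0,0}$.

The functional $E$ is a continuous polynomial on $\cP$. Give $\cH$ the norm $\|(\varphi,a)\|^2=\int|\nabla\varphi|^2+|\curl a|^2$. For fixed $\pp\in\cP$, the function $E(\pp+\yy)-\|\yy\|^2$ is weakly sequentially continuous on $\cH$ and has compact gradient. By gauge invariance, $\xx\in\cP$ solves \eqref{GL} if and only if $E'(\xx)$ vanishes on $\cH$. If $\pp$ is smooth, elliptic regularity shows that the solutions in $\pp+\cH$ are smooth on $\overline\Omega$.

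Let $\xx=(\psi,A)$ be a smooth solution and $\ee=(\varphi,a)\in C_c^\infty(\Omega)$. Solve $\Delta\eta=\dv a$ with $\eta|_\Gamma=0$, and put
\begin{equation}\label{tilde}
\tilde\ee=(\varphi-i\eta\psi,\ a-\nabla\eta)\in\cH .
\end{equation}
Then $E''(\xx)[\tilde\ee,\tilde\ee]=E''(\xx)[\ee,\ee]$. The $\tilde\ee$ are dense in $\cH$, because $C_c^\infty$ is dense in $H^1_0$ and in $H_0(\curl)$. At a local minimizer of \eqref{energy} we have $E''[\ee,\ee]\ge0$ for all $\ee\in C_c^\infty(\Omega)$, and this passes to limits up to gauge. This proves part (iii) of the theorem.

Fix $\omega\in C^\infty(\overline\Omega)$, positive in $\Omega$ and equal to $d^2$ near $\Gamma$. Let $X$ be the Banach space of pairs with norm
$$\|(\psi,A)\|_X=\|\omega\psi\|_{H^{3/4}(\Omega)}+\|A\|_{H^{3/4}(\Omega_1)}.$$
If $(\omega\psi_n,A_n)$ is bounded in $H^1$, then $(\psi_n,A_n)$ is precompact in $X$, and it converges in $X$ as soon as it converges in measure.

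For $F,F':X\to\R\cup\{+\infty\}$ and $0<\eps\le1$, write $F\sim_\eps F'$ if for every $\xx$ with $F(\xx)\le1/\eps$ there is $\xx'$ with
$$\|\xx'-\xx\|_X\le\eps,\qquad F'(\xx')\le F(\xx)+\eps,$$
and the same holds with $F$ and $F'$ exchanged. Write $F_n\to F$ if, for each $\eps$, $F_n\sim_\eps F$ for all large $n$. All our limits $F$ have compact sublevel sets. For such $F$, a subsequence argument shows that $F_n\to F$ is equivalent to Gamma-convergence with compactness:
\begin{itemize}
\item sequences with $F_n(\xx_n)\le C$ are precompact (also along subsequences of $n$);
\item $\liminf F_n(\xx_n)\ge F(\xx)$ whenever $\xx_n\to\xx$;
\item every $\xx$ has a recovery sequence $\xx_n\to\xx$, with $F_n(\xx_n)\to F(\xx)$.
\end{itemize}

A \emph{piece} of $G_\gamma$ is a functional equal to $G_\gamma-c$ on a set $\cS$ and to $+\infty$ elsewhere. Here $c$ is a constant, and $\cS$ is relatively open and closed, for the topology of $X$, in some set $\{\xx\in\HH:G_\gamma(\xx)-c<\Lambda\}$. A family of functionals is \emph{attainable} if, for any finitely many members $F^1,\dots,F^m$ and any $\eps$, there is \emph{one} smooth $\gamma$ such that each $F^l$ is $\sim_\eps$ to a piece of $G_\gamma$.

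Note that $F\sim_{\eps/2}F'\sim_{\eps/2}F''$ implies $F\sim_\eps F''$. Consequently, if each family $\{F_n^1,\dots,F_n^m\}$ is attainable and $F_n^l-c_n^l\to F^l$ for some constants $c_n^l$, then $\{F^1,\dots,F^m\}$ is attainable. Functionals defined below on subsets of $\HH$ are understood to be $+\infty$ elsewhere.

\subsection{A superconducting sheet made of wires}\label{s:wires}

Fix a finite atlas of isothermal charts $(s,y)$ on $\Gamma$, with metric $\lambda^2(ds^2+dy^2)$, each extending smoothly to a larger chart. Given $S>0$, define a smooth function $\alpha>0$ in each chart by
\begin{equation}\label{alpha}
\alpha\tanh k=S,\qquad k=\frac{\lambda\alpha}{2\pi},
\end{equation}
and let $M_0(S)=1+2\sup\alpha$. Fix $M\ge M_0(S)$.

Let $\Sigma$ be $\Gamma$ with finitely many disjoint smooth closed discs removed. Write $j(w)=\im(\bar w\nabla_Tw)$. If the trace of $w=\psi/M$ on $\Sigma$ lies in $H^1(\Sigma;\mathbb S^1)$, put
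$$F_\Sigma(\psi,A)=G(\psi,A)+S\int_\Sigma|j(w)-A_T|^2 .$$
For $g\in C^\infty(\overline\Sigma;\mathbb S^1)$, let $F_{\Sigma,g}$ be the restriction of $F_\Sigma$ to the class of $g$, that is, to the pairs with $w|_\Sigma=ge^{i\chi}$ and $\chi\in H^1(\Sigma;\R)$. Every map in $H^1(\Sigma;\mathbb S^1)$ lies in such a class. The class is determined by the periods of $j(w)$, which belong to $2\pi\mathbb Z$.

\begin{lem}\label{wires}
For fixed $S$, $M$ and $\Sigma$, the family of all $F_{\Sigma,g}$ is attainable.
\end{lem}

\begin{proof}
\emph{Step 1: the wires.} Triangulate $\overline\Sigma$ so that each triangle lies in a chart. In each triangle the \emph{wires} are the lines $y\in\mathbb Z/n$ and $s\in\mathbb Z/n$. Let $\varrho$ be the distance to their union. Choose smooth $\eta_n:\Gamma\to[0,1]$ with $|\nabla_T\eta_n|\le Cn^{1/2}$. We require $\eta_n=0$ outside $\Sigma$ and within distance $n^{-1/2}$ of the edges, and $\eta_n=1$ at the points of $\Sigma$ at distance at least $2n^{-1/2}$ from the edges. Let $p_n$ be smooth and $1/n$-periodic with mean $1$, supported within $e^{-n}/(2n)$ of $\mathbb Z/n$, with $0\le p_n\le Ce^n$. Let $H_n$ be the harmonic function in $\Omega$ with boundary values
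$$M+\eta_n\alpha\,\bigl(p_n(s)+p_n(y)-2\bigr)\ge1 .$$
These converge to $M$ as measures, so $H_n\to M$ locally uniformly.

Near a triangle use the coordinates $(s,y,z)$, where $\lambda z$ is the signed distance to $\Gamma$, positive in $\Omega$. The metric is $\lambda^2(\mathrm{Id}+O(|z|))$. Subscripts $s,y,z$ denote covariant components. We describe everything for the wires $y\in\mathbb Z/n$; the other family is symmetric. Let $[y]$ be the point of $\mathbb Z/n$ nearest to $y$. For a function $\Phi$ put
$$\hat\Phi(s,y,t,\vartheta)=\Phi(s,[y]+r\cos\vartheta,r\sin\vartheta),\qquad r=\frac{e^{-nt}}{2n},\quad0<t<1 .$$
Under this change of variables in the tubes around the wires,
\begin{equation}\label{unfold}
ds\,dy\,dz\ \text{ becomes }\ n^2r^2\,ds\,dy\,dt\,d\vartheta,\qquad
n^2r^2|\widehat{\nabla_{y,z}\Phi}|^2=|\partial_t\hat\Phi|^2+n^2|\partial_\vartheta\hat\Phi|^2 .
\end{equation}

\emph{Step 2: the coefficient.} The Green function and the Poisson kernel of $\Omega$ satisfy \cite{Zh}
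$$\mathsf G(x,x')\le\frac C{|x-x'|}\min\Bigl\{1,\frac{d(x)d(x')}{|x-x'|^2}\Bigr\},\qquad C^{-1}\le\frac{|x-\xi|^3\,\mathsf P(x,\xi)}{d(x)}\le C .$$
Comparison with tangent balls shows that the last ratio tends to $1/(2\pi)$ as $x\to\xi$ nontangentially, uniformly in $\xi$.

A wire at distance $R$ from $x$ contributes at most $C\min\{e^n,d(x)/(nR^2)\}$ to $H_n(x)$. Since $n^{-1}\sum_{l\ge1}d\,(d+l/n)^{-2}\le1$, summation gives
\begin{equation}\label{Hup}
H_n\le C+\frac C{n\varrho+e^{-n}} .
\end{equation}
Let $K$ be an open set compactly contained in a triangle. On $K\times(0,1)\times(0,\pi)$, for large $n$,
\begin{equation}\label{Hwire}
nr\hat H_n\ge c\sin\vartheta,\qquad nr\hat H_n\to\frac\alpha\pi\sin\vartheta\quad\text{in measure}.
\end{equation}
The inequality follows by keeping only the nearest segment of wire of length $r$. For the limit, fix $t$ and $\vartheta$, and discard the set where $\dist(s,\mathbb Z/n)<n^{-2}$, whose measure is $O(1/n)$. The nearest wire has width $o(r)$ and mass $(\alpha+o(1))/n$ per unit of $s$ near the point. It therefore contributes $(\alpha+o(1))\sin\vartheta/(\pi nr)$. Everything else contributes $O(n)$, and $n^2r\to0$.

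Next let $\Gamma_\tau=\{d=\tau\}$ with $\tau$ small. Then $\int_{\Gamma_\tau}\mathsf P(\cdot,\xi)\le C$. Also $\int_{\Gamma_\tau}\mathsf G(x,\cdot)\le Cd(x)$, because $\mathsf G(x,x')\le Cd(x)\tau R^{-1}(R+\tau)^{-2}$ on $\Gamma_\tau$, with $R=|x-x'|$. Split $\Gamma_\tau$ according to whether $|x-x'|$ or $|x'-\xi|$ is at least $|x-\xi|/2$. This gives $\int_{\Gamma_\tau}\mathsf G(x,\cdot)\mathsf P(\cdot,\xi)\le C\tau\mathsf P(x,\xi)$, and hence
$$\int_{\Gamma_\tau}\mathsf G(x,\cdot)H_n\le C\tau H_n(x).$$
Put $q_n=\kappa^2|H_n^2-M^2|$ and $Z_n(x)=\int_\Omega\mathsf G(x,\cdot)q_nH_n$. By \eqref{Hup},
$$\int_0^{\tau_0}\tau\sup_{\Gamma_\tau}q_n\,d\tau\le C\tau_0^2+C/n,$$
while $q_n\to0$ uniformly on $\{d\ge\tau_0\}$. Thus $Z_n/H_n\to0$ uniformly. For large $n$, the functions $H_n-2Z_n$ and $H_n+2Z_n$ are a subsolution and a supersolution of
\begin{equation}\label{Ueq}
\Delta U=\kappa^2(U^2-M^2)U .
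\end{equation}
So \eqref{Ueq} has a smooth solution $U_n\ge1/2$ with $U_n/H_n\to1$ uniformly. In particular \eqref{Hup} and \eqref{Hwire} hold for $U_n$. Since $U_n\le C/d$, interior estimates bound $\omega U_n$ in $W^{1,\infty}$.

We take $\gamma=-\partial_\nu U_n/U_n$. Write $\psi=U_nw$ and integrate by parts using \eqref{Ueq}. Up to an additive constant, $G_\gamma(\psi,A)$ equals
$$F_n=\int_\Omega U_n^2|D_Aw|^2+\frac{\kappa^2}2\bigl(U_n^2(|w|^2-1)+M^2-1\bigr)^2+\int_{\Omega_1}|\curl A|^2 .$$
With $M$ in place of $U_n$, this expression is $G(Mw,A)$. We now show that $F_n\to F_\Sigma$. The constant $S$ arises from the identity
\begin{equation}\label{cell}
\min_{a(0)=0}\int_0^1\Bigl(\frac{2\pi}\lambda\,a'(t)^2+\frac{\lambda\alpha^2}{2\pi}(v-a(t))^2\Bigr)dt=\alpha\tanh(k)\,v^2=Sv^2,
\end{equation}
where the minimizer is $a(t)=v\,(1-\cosh(k(1-t))/\cosh k)$.

\emph{Step 3: compactness and lower bound.} Suppose that $F_n$ is bounded along $(w_n,A_n)$. Then $A_n$ is bounded in $H^1$ and $U_n^2(|w_n|^2-1)$ is bounded in $L^2$. Hence $w_n$ is bounded in $L^4$, and then in $H^1$. Along a subsequence $(w_n,A_n)\rightharpoonup(w,A)$, and $(U_nw_n,A_n)\to(Mw,A)$ in $X$.

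The trace and Poincar\'e inequalities on half-discs of radius $1/(2n)$ give
\begin{equation}\label{trace}
\bigl\|\hat\Phi|_{t=0}-\Phi|_\Gamma\bigr\|^2_{L^2(K\times(0,\pi))}\le\frac Cn\|\nabla\Phi\|^2_{L^2(\Omega)} .
\end{equation}
By \eqref{unfold} and \eqref{trace}, $\hat A_n$ is bounded in $L^2(K;H^1((0,1)\times\mathbb S^1))$. Along a subsequence its $s$-component converges weakly to $A_s|_\Gamma+a(s,y,t)$, where $a$ does not depend on $\vartheta$ and vanishes at $t=0$.

On $K\times(0,1)\times(\beta,\pi-\beta)$, with $\beta>0$, \eqref{unfold} and \eqref{Hwire} give
$$\int|\widehat{D_{A_n}w_n}|^2+(nr)^{-2}(|\hat w_n|^2-1)^2\le C_\beta .$$
On this set $\hat w_n$ is therefore bounded in $L^4$, and $\widehat{\nabla w_n}$ is bounded in $L^{4/3}$. Since $nr\to0$ in $L^4$, we get $\partial_t\hat w_n\to0$ and $|\hat w_n|^2\to1$ in $L^1$. With \eqref{trace}, it follows that $\hat w_n\to w|_\Gamma$ in $L^2$ and that $|w|=1$ on $K$. The $s$-component of $\widehat{D_{A_n}w_n}$ then converges weakly in $L^2$ to $\partial_sw-i(A_s+a)w$. Hence $\partial_sw\in L^2(K)$, and this limit equals $iw(v_s-a)$, where $v=j(w)-A_T$.

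We now add the contributions. The integral over $\{d>\tau\}$ of the first two terms of $F_n$ yields $I(Mw,A)$, by lower semicontinuity and then $\tau\to0$. For the magnetic term, apply the identity $\int|\nabla b|^2=\int|\curl b|^2+|\dv b|^2$ to $A_n-A$ multiplied by a cutoff function. Since the tubes have vanishing volume,
$$\int_{\Omega_1}|\curl A_n|^2\ge\int_{\Omega_1}|\curl A|^2+\int_{\rm tubes}|\nabla A_n|^2-o(1).$$
For the same reason, the terms produced by differentiating the coordinate frame are $o(1)$ on the tubes. For the first family of wires we keep only the $s$-components of $D_{A_n}w_n$ and $A_n$, and for the second only the $y$-components. Thus nothing is counted twice. By \eqref{unfold}, \eqref{Hwire} and weak lower semicontinuity, letting $\beta\to0$, the first family contributes at least
$$\int_K\int_0^1\Bigl(\frac{2\pi}\lambda(\partial_ta)^2+\frac{\lambda\alpha^2}{2\pi}(v_s-a)^2\Bigr)dt\,ds\,dy\ge S\int_Kv_s^2\,ds\,dy .$$
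Add the second family and exhaust the triangles. Then $w$ is of class $H^1$ on each triangle. It has no jumps across edges, because $w|_\Gamma\in H^{1/2}$. So $w\in H^1(\Sigma;\mathbb S^1)$ and $\liminf F_n\ge F_\Sigma(Mw,A)$.

\emph{Step 4: recovery.} We may ignore the gauge condition and apply $\Pi$ at the end. We may also assume that $A$ and $w$ are smooth and that $|w|=1$ near $\overline\Sigma$ in $\overline\Omega$. Indeed, approximating the phase $\chi$ in $H^1(\Sigma)$ makes $w|_\Sigma$ smooth, at the cost of a small change of $w$ in $H^1(\Omega)$. Then $w$ differs from a function of the required kind by a function with zero trace on $\Sigma$. The latter is an $H^1$ limit of smooth functions vanishing near $\overline\Sigma$.

Let $v_s,v_y,v_z$ be the components of $v=\im(\bar wD_Aw)$ at $z=0$. Let $a(s,y,t)$ be the minimizer in \eqref{cell} for $v_s$, extended continuously as a constant in $t$ outside $[0,1]$. Fix a smooth $\theta:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Regard $r=((y-[y])^2+z^2)^{1/2}$ and $t$ as functions of the point. Let $b_n$ be the sum, over both families and all triangles, of the fields
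$$\eta_n\,a\,\nabla s+\nabla\bigl[\eta_n\,\theta(n^2r)\,\bigl(v_y(y-[y])+v_zz\bigr)\bigr].$$
Each $b_n$ is Lipschitz. The $b_n$ are uniformly bounded and supported in $\{d\le C/n\}$. We test $F_n$ with $(w,A+b_n)$.

In $\curl b_n$, the terms where the derivative does not fall on $t$ have squared $L^2$ norm $O(n^{-1/2})$. The other terms are $O(1/(nr))$. Their products between the two families have integral $O(n^{-3})$ on each of the $O(n^2)$ cells. By \eqref{unfold}, the magnetic energy therefore tends to $\int|\curl A|^2$ plus $\int\frac{2\pi}\lambda(\partial_ta)^2$ for each family.

Let $W_n\subset\Omega$ be the set where $\eta_n=1$, $r<n^{-2}$ for one family, and $r>2n^{-2}$ for the other. For the first family we have $v-b_n=(v_s-a)\nabla s+o(1)$ there, and $nrU_n\le C$. We discard the cores $r<e^{-n}/(2n)$, on which $\int U_n^2=O(1/n)$. By \eqref{Hwire} and dominated convergence, the kinetic energy on $W_n$ tends to $\int\frac{\lambda\alpha^2}{2\pi}(v_s-a)^2$ for each family.

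On $\Omega\setminus W_n$ the functions $U_n^2$ are uniformly integrable. To see this, integrate $(n\varrho+e^{-n})^{-2}$ over $\{\varrho<1/n\}$. The wires have total length $O(n)$, so the region outside the tubes $r<n^{-2}$ gives $O(n^{-1}\log n)$. These tubes give $O(1/n)$ per unit length, and the parts excluded from $W_n$ have length $O(n^{1/2})$. Both contributions vanish, and \eqref{Hup} gives the claim. Hence the kinetic energy outside $W_n$ tends to $\int M^2|D_Aw|^2$.

The potential term converges by dominated convergence, since $|w|=1$ near $\overline\Sigma$. By \eqref{cell} the total tends to $F_\Sigma(Mw,A)$. Thus $F_n\to F_\Sigma$.

\emph{Step 5: the pieces.} Let $g$ and $\eps$ be given, and put $\Lambda=3/\eps$. On the compact set $\{F_\Sigma\le\Lambda+1\}$ the periods of $j(w)$ are continuous, hence locally constant. So the part $\mathcal C$ of this set in the class of $g$ is at distance at least $4\sigma$ from the rest, for some $\sigma>0$. Take $\eps'<\min\{\sigma,1/\Lambda\}$ and $n$ with $F_n\sim_{\eps'}F_\Sigma$. Every point of $\{F_n<\Lambda\}$ is at distance less than $\sigma$ or more than $3\sigma$ from $\mathcal C$. The points of the first kind form a relatively open and closed set. The restriction of $F_n$ to this set is a piece, and it is $\sim_\eps F_{\Sigma,g}$. One $n$ serves for finitely many $g$.
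\end{proof}

\subsection{Prescribing the equilibrium of the sheet}\label{s:dipoles}

For $f\in C^\infty(\Gamma;\C)$ and a smooth tangent field $V$ on $\Gamma$, define
$$F^S_{f,V}(\psi,A)=G(\psi,A)+S\min\Bigl\{\int_\Gamma|A_T-\nabla_T\chi-V|^2:\ \chi\in H^1(\Gamma;\R),\ \psi|_\Gamma=fe^{i\chi}\Bigr\}.$$
In this subsection and the next, $\chi$ is extended harmonically to $\Omega$ and $b=A-\nabla\chi$. The extension lies in $H^{3/2}(\Omega)\subset W^{1,3}(\Omega)$. Thus
\begin{equation}\label{b3}
\|\nabla\chi\|_{L^3(\Omega)}+\|b\|_{L^3(\Omega)}\le C\bigl(\|\curl A\|_{L^2(\Omega_1)}+\|b_T\|_{L^2(\Gamma)}\bigr),
\end{equation}
and multiplication by $e^{i\chi}$ preserves $H^1(\Omega)$.

\begin{lem}\label{dipoles}
For $S>0$ and a constant $M\ge M_0(S)$, the family of all $F^S_{M,V}$ is attainable.
\end{lem}

\begin{proof}
\emph{Step 1: the holes.} Let $V^1,\dots,V^m$ be given. Triangulate $\Gamma$ so that each triangle lies in a chart, and take the squares $Q$ of the coordinate grid of side $1/n$ contained in each triangle. Label the columns cyclically by $1,\dots,m$. Identify points and covectors with complex numbers. In a square with centre $\zeta_Q$ and label $l$, put
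$$e=\frac{imV^l(\zeta_Q)}{4\pi n^2},\qquad\mu(\zeta)=\frac{\zeta-\zeta_Q-e}{\zeta-\zeta_Q+e}.$$
If $e\neq0$, remove the two discs $\{|\mu|\le1/2\}$ and $\{|\mu|\ge2\}$. They lie within $3|e|$ of $\zeta_Q$. Call the remaining surface $\Sigma_n$. For large $n$ let
$$g_n^l=\exp\bigl(i\,\theta(5n|\zeta-\zeta_Q|)\operatorname{Arg}\mu\bigr)$$
in the squares with label $l$, and $g^l_n=1$ elsewhere. This map is smooth on $\overline\Sigma_n$. Since $\Sigma_n$ does not depend on $l$, by Lemma \ref{wires} it suffices to prove that $F_{\Sigma_n,g_n^l}\to F^S_{M,V^l}$ after subtracting constants. We fix $l$ and drop it from the notation.

In a square with this label, write $j=j(g_n)$ and $R=|\zeta-\zeta_Q|+|e|$. On $Q\cap\Sigma_n$ we have $|g_n-1|\le C|e|/R$ and $|j|\le C|e|/R^2$. Hence
\begin{equation}\label{j}
\|j\|_{L^{4/3}(Q\cap\Sigma_n)}\le\frac Cn,\qquad\|j\|_{L^1(Q\cap\Sigma_n)}\le\frac{C\log n}{n^2}.
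\end{equation}
Near the holes, $j$ is the rotated gradient of $\log|\mu|$, which is constant on their boundaries. So $j$ is tangent to these boundaries, and its natural extension has zero integral over each hole. The function $\operatorname{Arg}\mu$ jumps by $2\pi$ across the segment joining $\zeta_Q\pm e$. Therefore
\begin{equation}\label{jmean}
\int_{Q\cap\Sigma_n}j\,ds\,dy=-4\pi ie=\frac m{n^2}V(\zeta_Q).
\end{equation}
Finally, $\dv j$ has zero integral, is supported where $\theta'\ne0$, and is $O(n)$.

\emph{Step 2: the quadratic part.} For $\xi=(\chi,A)$ in $\mathcal K=(H^1(\Gamma)/\R)\times\mathcal A$, put
$$\ell_n(\xi)=\int_{\Sigma_n}(j-V)\cdot b_T,\qquad\cQ_n(\xi)=S\int_{\Sigma_n}|b_T|^2+\int_{\Omega_1}|\curl A|^2 .$$
We claim that $\ell_n\rightharpoonup0$. The surface integrals are conformally invariant, so we compute in coordinates. Integration by parts and the Poincar\'e inequality give
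$$\Bigl|\int_{Q\cap\Sigma_n}j\cdot\nabla_T\chi\Bigr|\le\frac Cn\|\nabla_T\chi\|_{L^2(Q)}.$$
Let $\bar A_Q$ be the mean of $A_T$ on $Q$. By \eqref{j} and the scale-invariant trace inequality into $L^4$,
$$\Bigl|\int_{Q\cap\Sigma_n}j\cdot(A_T-\bar A_Q)\Bigr|\le\frac Cn\|A\|_{H^1(Q\times(0,1/n))}.$$
Sum over the $O(n^2)$ squares, using \eqref{jmean} for the means. This bounds $\ell_n$ uniformly in terms of $\|\nabla_T\chi\|_2+\|A\|_{H^1(\Omega)}$. For smooth $\chi$ and $A$, \eqref{j} and \eqref{jmean} give $\ell_n\to0$. The claim follows.

Each pair of holes is similar to one fixed pair. So $\|\nabla_T\chi\|_{L^2(\Gamma)}\le C\|\nabla_T\chi\|_{L^2(\Sigma_n)}$ when $\chi$ is harmonic in the holes, and $\cQ_n$ is uniformly coercive on such $\xi$. Let $\xi_n$ be the minimizer of $\cQ_n-2S\ell_n$ with this property. It is bounded in $\mathcal K$. It tends weakly to zero, because $\cQ_n(\xi_n,\xi)=S\ell_n(\xi)\to0$ for every $\xi$ and the holes have vanishing area. Completing the square, we get, for $\psi=Mg_ne^{i\chi}$ on $\Sigma_n$,
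\begin{equation}\label{square}
F_{\Sigma_n,g_n}(\psi,A)=I(\psi,A)+\cQ_n(\xi-\xi_n)-2S\int_{\Sigma_n}V\cdot b_T+\text{constant}.
\end{equation}

\emph{Step 3: the order parameter.} Let $h_n$ minimize $\int_\Omega|\nabla h|^2$ subject to $h=M(g_n-1)$ on $\Sigma_n$. Extend $g_n$ into its holes with modulus at most $1$ and gradient $O(1/|e|)$. The competitor $M(g_n-1)(1-z/R)_+$ has energy $O(|e|)$ above each square, so $\|\nabla h_n\|_2\le C$. Moreover $h_n$ is harmonic, $|h_n|\le2M$, and its trace tends to zero in measure. Thus $h_n\rightharpoonup0$ in $H^1$.

Suppose that $(\chi_n,A_n)\rightharpoonup(\chi,A)$ in $H^1(\Gamma)\times\mathcal A$ and $\phi_n\rightharpoonup\phi$ in $H^1(\Omega)$. Suppose also that $\phi_n$ is bounded in $L^\infty$ and $\phi_n=M$ on $\Sigma_n$. Then $\nabla h_n\perp\nabla\phi_n$ in $L^2$, and $b_n(\phi_n+h_n)\to b\phi$ in $L^2$. Hence
\begin{equation}\label{split}
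I\bigl(e^{i\chi_n}(\phi_n+h_n),A_n\bigr)=I(e^{i\chi}\phi,A)+\|\nabla h_n\|_2^2+\|\nabla(\phi_n-\phi)\|_2^2+o(1).
\end{equation}

Remove the constant from \eqref{square}, and add $S\int_\Gamma|V|^2-\|\nabla h_n\|_2^2$. Consider a sequence $(\psi_n,A_n)$ on which the result is bounded. Take its phases $\chi_n$ harmonic in the holes, with mean in $[0,2\pi]$. Then $\chi_n$, $A_n$ and $\psi_n$ are bounded in $H^1$, which gives compactness.

Truncating $|\psi_n|$ at a fixed level above $M$ lowers $I$ and preserves the condition on $\Sigma_n$. After truncation, \eqref{split} applies to $\phi_n=e^{-i\chi_n}\psi_n-h_n$, and $\phi=M$ on $\Gamma$. Together with weak lower semicontinuity in \eqref{square}, this gives the lower bound for the truncated limit. We then let the level tend to infinity.

For recovery we may assume, again by truncation, that $\psi=e^{i\chi}\phi$ is bounded. Take $(\chi_n,A_n)=\xi+\xi_n$, with the phase of $\xi_n$ of zero mean, and take $\phi_n=\phi$. Then \eqref{square} and \eqref{split} give the limit $F^S_{M,V}(\psi,A)$.
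\end{proof}

\subsection{Arbitrary Dirichlet data}\label{s:dirichlet}

Let $\mathcal D_{f,V}$ be the restriction of $G$ to the pairs in $\HH$ such that
$$\psi=fe^{i\chi},\qquad A_T=V+\nabla_T\chi\quad\text{on }\Gamma,\quad\text{for some }\chi\in H^1(\Gamma;\R).$$
This is the Dirichlet condition $(\psi,A_T)=(f,V)$ modulo gauge.

\begin{prop}\label{dirichlet}
The family of all $\mathcal D_{f,V}$, with $f$ and $V$ smooth, is attainable.
\end{prop}

\begin{proof}
As $S\to\infty$, the functionals $F^S_{f,V}$ increase to $\mathcal D_{f,V}$. They have compact sublevel sets, so $F^S_{f,V}\to\mathcal D_{f,V}$. It therefore suffices to fix $S$ and treat finitely many $F^S_{f,V}$. Choose $M\ge M_0(S)$ larger than all the $\max|f|$. By Lemma \ref{dipoles} it is enough to show that each $F^S_{f,V}$ is a limit of functionals $F^S_{M,V'}$ plus constants.

The function $f$ is the average of two measurable functions of modulus $M$. Alternating between them on fine sets and smoothing the phase, we find $\beta_n\in C^\infty(\Gamma;\R)$ such that $f_n=Me^{i\beta_n}\to f$ weakly-$*$ in $L^\infty$. Note that $F^S_{f_n,V'}=F^S_{M,V'-\nabla_T\beta_n}$ for any $V'$. We shall choose $V_n$ so that $F^S_{f_n,V_n}\to F^S_{f,V}$ after subtracting constants.

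Extend $f$ and $f_n$ harmonically, and put $h_n=f_n-f$. The functions $h_n$ and $d\,\nabla h_n$ are uniformly bounded and tend to zero pointwise, hence in $L^6(\Omega)$. The field
$$J_n=\im(\bar f_n\nabla f_n-\bar f\nabla f)=\im(\bar f_n\nabla h_n+\bar h_n\nabla f)$$
is smooth and divergence-free, and $\|d\,J_n\|_2\to0$.

This current may be very large near $\Gamma$, but it acts like a surface current. Each $a\in\mathcal V$ can be written as $\nabla\eta+a_0$, where $\eta\in H^2\cap H^1_0$, $a_0\in H^1_0$ and $\|a_0\|_{H^1}\le C\|a\|_{H^1}$. Hardy's inequality then gives $|\int J_n\cdot a|\le o(1)\|\curl a\|_2$. Let $a_n\in\mathcal V$ represent this functional for the product $\int\curl a\cdot\curl a'$, and put $Y_n=\curl a_n$. Then $\|Y_n\|_2\to0$ and $\curl Y_n=J_n$. Since also $\dv Y_n=0$ and $Y_n\cdot\nu=0$, the field $Y_n$ is smooth on $\overline\Omega$. For $b=A-\nabla\chi$,
\begin{equation}\label{surface}
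\int_\Omega J_n\cdot b=\int_\Omega Y_n\cdot\curl A+\int_\Gamma(\nu\times Y_n)\cdot b_T .
\end{equation}
We set $V_n=V-S^{-1}\nu\times Y_n$.

Write $\psi=e^{i\chi}\phi$ with $\phi|_\Gamma=f$. The map $(\phi,A,\chi)\mapsto(\phi+h_n,A,\chi)$ is a bijection from the competitors for $F^S_{f,V}$ to those for $F^S_{f_n,V_n}$. Let $\mathcal F$ and $\mathcal F_n$ be the corresponding energies, before minimization in $\chi$. With $\phi_0=\phi-f\in H^1_0$, we have
\begin{align*}
|D_b(\phi+h_n)|^2={}&|D_b\phi-ibh_n|^2+|\nabla h_n|^2+2\re(\nabla\bar h_n\cdot\nabla\phi)\\
&-2b\cdot J_n+2b\cdot\im(\bar h_n\nabla f-\bar\phi_0\nabla h_n).
\end{align*}
The second and third terms have constant integrals, since $h_n$ is harmonic. By the choice of $V_n$, the boundary term coming from \eqref{surface} cancels the change in the surface energy, up to a constant.

For the remaining terms use \eqref{b3}, the bound $\|bh_n\|_2\le\|b\|_3\|h_n\|_6$, and
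$$\int|b|\,|\phi_0|\,|\nabla h_n|\le\|b\|_3\,\|\phi_0/d\|_2\,\|d\,\nabla h_n\|_6 .$$
By the Hardy and diamagnetic inequalities,
$$\|\phi_0/d\|_2\le C\|D_b\phi_0\|_2\le C(1+\|D_b\phi\|_2+\|b\|_2).$$
The potential term changes by at most $C\|h_n\|_4(1+\|\phi\|_4^3)$. Altogether, there are constants $c_n$ and $\eps_n\to0$ with
$$|\mathcal F_n-c_n-\mathcal F|+\|\omega e^{i\chi}h_n\|_{H^1}\le\eps_n(1+\mathcal F)$$
for all competitors. This gives $F^S_{f_n,V_n}-c_n\sim_\eps F^S_{f,V}$ for large $n$.
\end{proof}

\subsection{Persistence of nondegenerate solutions}\label{s:persist}

\begin{prop}\label{persist}
Let $\xx_*=(\psi_*,A_*)$ be a nondegenerate smooth solution with Dirichlet data $(f,V)$, where $f\not\equiv0$. Suppose that pieces of $G_{\gamma_n}$ converge to $\mathcal D_{f,V}$. Then for every admissible $B_0$ there are critical points of $G_{\gamma_n,B_0}$ converging to $\xx_*$ up to gauge. If $\xx_*$ is strictly stable, they can be chosen to be local minimizers.
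\end{prop}

\begin{proof}
Let $\cS_n$ and $\Lambda_n$ be the sets and levels of the pieces. Since $\mathcal D_{f,V}$ takes arbitrarily large finite values, $\Lambda_n\to\infty$. The function $\int_{\Omega_1}|B_0|^2-2B_0\cdot\curl A$ is continuous and affine on $X$, by integration by parts. Add it to the pieces and to $\mathcal D_{f,V}$, and call the results $F_n$ and $F$. Then $F_n$ equals $G_{\gamma_n,B_0}$ minus a constant on $\cS_n$. The three properties of Gamma-convergence hold for sequences bounded in $X$. For large $n$, a path in $\HH$ starting in $\cS_n$ stays in $\cS_n$ as long as its $X$-norm and its normalized energy obey fixed bounds.

\emph{Step 1: the limit functional.} Let $F(\psi,A)<\infty$. The function $\chi$ in the definition of $\mathcal D_{f,V}$ is unique modulo $2\pi$ and lies in $H^{3/2}(\Gamma)$. Extend it by solving $\Delta\chi=\dv(A-A_*)$ in $\Omega$, and put
$$\yy(\psi,A)=(e^{-i\chi}\psi-\psi_*,\ A-\nabla\chi-A_*)\in\cH .$$
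On sublevel sets of $F$, the map $\yy$ is continuous from $X$ to the weak topology of $\cH$. Let $c$ be the minimum of $F$ on $\{\yy=0\}$, let $\cO$ be the compact set of minimizers, and let $\delta=\dist_X(\cdot,\cO)$. In $\Omega$, each point of $\cO$ is a gauge transform of $\xx_*$ by a function in $C^\infty(\Omega)$. We have
\begin{equation}\label{compare}
F(\xx)-c\ge E(\xx_*+\yy(\xx))-E(\xx_*).
\end{equation}
Indeed, let $\yy(\xx)=(\varphi,a)$, extend $a$ by zero, and project $A-a$ onto $\mathcal A$. This field has the same curl as $A$ outside $\Omega$, and it is the potential of a pair $\xx'$ with $\yy(\xx')=0$. Since $\int_\Omega B_0\cdot\curl a=0$, the right side of \eqref{compare} equals $F(\xx)-F(\xx')$.

Let $N$ be the Morse index of $E''(\xx_*)$ on $\cH$. Choose $\ee_1,\dots,\ee_N\in C_c^\infty(\Omega)$ such that the $\tilde\ee_l$ of \eqref{tilde} span a maximal negative subspace. The form $E''(\xx_*)$ is coercive on the complement of this subspace that is orthogonal for $E''(\xx_*)$. Let $\tau(\xx)\in\R^N$ be the coordinates of $\yy(\xx)$ along the $\tilde\ee_l$ in this splitting. Extend $\tau$ continuously from the compact set $\{F\le c\}$ to $X$. For all small $r>0$,
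\begin{equation}\label{isolated}
\begin{array}{c}\text{if }\delta(\xx)\le2r,\ F(\xx)\le c,\text{ and either }\tau(\xx)=0\text{ or }\xx\text{ solves \eqref{GL},}\\ \text{then }\xx\in\cO.\end{array}
\end{equation}
To prove this, take such points $\xx_k$ with $\delta(\xx_k)\to0$. Then $\yy(\xx_k)\rightharpoonup0$, and \eqref{compare} forces strong convergence. Coercivity in the first case, and nondegeneracy in the second, give $\yy(\xx_k)=0$ for large $k$. Hence $\xx_k\in\cO$.

\emph{Step 2: the case $N=0$.} For large $n$ the direct method gives a minimizer of $F_n$ on $\{\delta\le r\}$. The minimum is at most $c+o(1)$. By \eqref{isolated} these minimizers approach $\cO$. For large $n$ they are thus local minimizers of $G_{\gamma_n,B_0}$ in $\HH$.

\emph{Step 3: a slope for $N\ge1$.} For $\xx=(\psi,A)\in\HH$, define $R_\xx:\HH\times H^1_0(\Omega;\R^3)\to\HH$ by
$$R_\xx(\mathbf v,a)=\mathbf v+(-i\phi_a\psi,\ a-\nabla\phi_a).$$
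Put $\sigma_n(\xx)=\|R_\xx^*\nabla G_{\gamma_n,B_0}(\xx)\|$. This quantity dominates the norm of the gradient. By gauge invariance it also satisfies
$$|E'(\xx)\ee|\le C\sigma_n(\xx)\|\ee\|_{H^1}\quad\text{for all }\ee\in C_c^\infty(\Omega).$$
Multiplication by $\phi_a\in H^2$ is bounded on $H^{3/4}$. So on $\{\delta\le2r\}$ the norm of $R_\xx$, as a map into $X$, is at most a constant $C_0$.

For fixed $\ee\in C_c^\infty(\Omega)$, both $E(\xx+\ee)-E(\xx)$ and $E'(\xx)\ee$ are continuous in $\xx$ for the topology of $X$. Indeed, they are sums of terms at most cubic in $(\psi,A)$, and of pairings of first derivatives of $(\psi,A)$ with compactly supported $H^{3/4}$ functions. It follows that there is $\sigma>0$ such that, for large $n$,
\begin{equation}\label{slope}
\sigma_n(\xx)\ge\sigma\quad\text{whenever }r\le\delta(\xx)\le2r\text{ and }F_n(\xx)\le c+\sigma .
\end{equation}
Otherwise a limit point would solve \eqref{GL} and contradict \eqref{isolated}.

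\emph{Step 4: linking.} Fix $\hat\xx\in\cO$ and a recovery sequence $\hat\xx_n$. Let $\hat\ee_l$ be $\ee_l$ written in the gauge of $\hat\xx$. For $t\in\R^N$ put
$$\Theta(t)=\Pi\Bigl(\hat\xx+\sum t_l\hat\ee_l\Bigr),\qquad\Theta_n(t)=\Pi\Bigl(\hat\xx_n+\sum t_l\hat\ee_l\Bigr).$$
We have $\yy(\Theta(t))=\sum t_l\tilde\ee_l+O(|t|^2)$, and equality holds in \eqref{compare} at $\Theta(t)$. Thus, for small $t$,
$$F(\Theta(t))\le c-c_1|t|^2,\qquad\tau(\Theta(t))=t+O(|t|^2),$$
with $c_1>0$. By the continuity noted in Step 3, $\Theta_n\to\Theta$ in $X$ and $F_n\circ\Theta_n\to F\circ\Theta$, uniformly for bounded $t$. Choose a small ball $B\subset\R^N$ centred at $0$, and then a small $\eps<\min\{\sigma,\sigma r/(2C_0)\}$. For large $n$,
$$\delta(\Theta_n)<r\ \text{ and }\ F_n(\Theta_n)<c+\eps\ \text{ on }\overline B,\qquad F_n(\Theta_n)<c-\eps\ \text{ on }\partial B,$$
and $\tau\circ\Theta_n$ has degree one at $0$.

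Suppose that, for infinitely many $n$, there is no critical point in $\cS_n\cap\{\delta\le2r\}$. Deform $\Theta_n$ by the flow
$$\dot\xx=-\min\{1,(F_n(\xx)-c+\eps)_+\}\,R_\xx R_\xx^*\nabla G_{\gamma_n,B_0}(\xx).$$
The flow fixes $\Theta_n(\partial B)$, and $F_n$ decreases by less than $2\eps$ along each trajectory. In $\{\delta\le2r\}$ we have $-\frac{d}{dt}F_n\ge\sigma_n\|\dot\xx\|_X/C_0$. By \eqref{slope}, crossing $\{r\le\delta\le2r\}$ would cost at least $\sigma r/C_0>2\eps$. So the trajectories stay in $\cS_n\cap\{\delta<2r\}$, and by coercivity they exist for all times.

By the Palais--Smale condition, $\sigma_n$ has a positive lower bound along them. After a finite time the disc therefore lies in $\{F_n\le c-\eps/2\}$. By the degree it contains a point where $\tau=0$. A limit of these points satisfies $\tau=0$, $\delta\le2r$ and $F\le c-\eps/2$. This contradicts \eqref{isolated}.

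\emph{Step 5: convergence.} Since $r$ is arbitrarily small, in both cases we obtain critical points $\xx_n$ with $\delta(\xx_n)\to0$. For the finitely many remaining $n$ we take global minimizers. Along a subsequence converging in $X$, both components converge in $L^4_{\rm loc}(\Omega)$. As $\dv A_n=0$, the first equation of \eqref{GL} reads
$$\Delta\psi_n=2i\dv(A_n\psi_n)+|A_n|^2\psi_n+\kappa^2(|\psi_n|^2-1)\psi_n .$$
So $\psi_n$ converges in $H^1_{\rm loc}$. The second equation gives the same for $A_n$, and the usual bootstrap gives convergence in $C^\infty_{\rm loc}$. Every limit lies in $\cO$, so $\xx_n\to\xx_*$ up to gauge.
\end{proof}

\subsection{Density of nondegenerate solutions}\label{s:dense}

The Sard--Smale theorem does not suffice here, since a degenerate solution might disappear when its data are perturbed. We first show that a null vector of the second variation is determined by its Neumann data.

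\begin{lem}\label{uc}
Let $\xx=(\psi,A)$ be a smooth solution and $\yy=(\varphi,a)\in\cH$. If $E''(\xx)[\yy,\pp]=0$ for all $\pp\in\cP$, then $\yy=0$.
\end{lem}

\begin{proof}
After a smooth change of gauge we may assume $\dv A=0$. Then $\xx$ and $\yy$ solve elliptic systems, are smooth on $\overline\Omega$, and are real analytic in $\Omega$. The hypothesis says that $\yy$ solves the linearization of \eqref{GL}, and that on $\Gamma$
$$\nu\cdot(D_A\varphi-ia\psi)=0,\qquad\nu\times\beta=0,\qquad\text{where }\beta=\curl a .$$
Also $\nu\cdot\beta=0$, because $a_T=0$.

In a collar $\{d<2d_0\}$ choose $\eta$ with $\eta|_\Gamma=0$ and $(a-\nabla\eta)\cdot\nabla d=0$. The pair $(\varphi',a')=(\varphi-i\eta\psi,a-\nabla\eta)$ solves the same linearized system. In particular,
$$\curl\beta=\im(\bar\varphi'D_A\psi+\bar\psi D_A\varphi')-|\psi|^2a' .$$
On $\Gamma$ the quantities $a'$, $\varphi'$, $\nabla\varphi'$, $\beta$ and $\curl\beta$ vanish. Since $\dv\beta=0$, so does $\nabla\beta$.

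Put $W=(\varphi',\beta)$ and $e=|W|+|\nabla W|$. The curl of the last equation contains no second derivatives of $\varphi'$. Thus $|\Delta W|\le C(e+|a'|+|\nabla a'|)$. In normal coordinates, the tangential components of $a'$ are integrals along normals of smooth combinations of the components of $\beta$. Hence
\begin{equation}\label{ineq}
|\Delta W|\le Ce+C\int_0^de ,
\end{equation}
where the integral is taken along the normal segment to $\Gamma$.

Let $\Phi=\exp(-\mu d)$ with $\mu$ large. H\"ormander's Carleman estimate \cite[Ch.~8]{Ho} states that, for large $\tau$ and $v\in H^2_0$ of the collar,
$$\tau\int\exp(2\tau\Phi)(|v|^2+|\nabla v|^2)\le C\int\exp(2\tau\Phi)|\Delta v|^2 .$$
Apply it to $v=\theta(d/d_0)W$. The weight decreases with $d$, so on $\{d<d_0\}$ the weighted norm of the integral in \eqref{ineq} is at most $C$ times that of $e$. For large $\tau$ we obtain
$$\int_{d<d_0}\exp(2\tau\Phi)\,e^2\le C\exp(2\tau\Phi(d_0)).$$
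Letting $\tau\to\infty$ gives $W=0$ on $\{d<d_0\}$. By analyticity $\curl a=0$ in $\Omega$, so $a=0$. Then $\eta=0$, and $\varphi$ vanishes near $\Gamma$, hence everywhere.
\end{proof}

\begin{prop}\label{dense}
Nondegenerate smooth solutions are dense, for the norm of $\cP$, in the set of smooth solutions.
\end{prop}

\begin{proof}
\emph{Step 1: compactness.} For smooth $\pp=(\psi_0,A_0)$, the solutions $(\psi,A_0+a)$ in $\pp+\cH$ form a compact set. Indeed, the maximum principle bounds $|\psi|$. Let $\tilde\psi$ be a smooth extension of $\psi_0|_\Gamma$ with $\|\tilde\psi\|_3\le\eps$. Testing the two equations with $\psi-\tilde\psi$ and $a$ gives
$$\|D_A\psi\|_2\le C_\eps+C\eps\|\curl a\|_2,\qquad\|\curl a\|_2\le C+C\|D_A\psi\|_2 ,$$
with $C$ independent of $\eps$. So the set is bounded. It is compact because the gradient of $E(\pp+\cdot)$ is twice the identity plus a compact map.

\emph{Step 2: reduction.} Let $\xx_*$ be a smooth solution, and let $\cN$ be the kernel of $E''(\xx_*)$ in $\cH$. For small $t\in\cN$ and $\pp\in\cP$, the analytic implicit function theorem gives a unique $\xx(t,\pp)$ near $\xx_*$ with
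$$\xx(t,\pp)\in\xx_*+\pp+t+\cN^\perp,\qquad E'(\xx(t,\pp))|_{\cN^\perp}=0,$$
where the complement is taken in $\cH$. Put $h(t,\pp)=E(\xx(t,\pp))$. Then $\partial_\pp h=E'(\xx(t,\pp))$. The pair $\xx(t,\pp)$ is a solution exactly when $\partial_th=0$, and its nullity is then that of $\partial_t^2h$. The derivative at $0$ of
\begin{equation}\label{neumann}
t\mapsto E'(\xx(t,0))\in\cP^*
\end{equation}
is $t\mapsto E''(\xx_*)[t,\cdot]$. It is injective by Lemma \ref{uc}.

\emph{Step 3: persistent degeneracy gives a segment of Neumann data.} Take an open subset of $\cP$ containing a smooth solution. Choose in it a smooth solution $\xx_*$ of least nullity $k$, and suppose that $k\ge1$. The space
$$\cP_0=\{\pp\in\cP:E''(\xx_*)[\cN,\pp]=0\}$$
contains $\cH$ and has codimension $k$. Let $P$ be any finite-dimensional space of smooth pairs with $P+\cP_0=\cP$. Near $0$, the set $\mathcal M=\{(t,\pp)\in\cN\times P:\partial_th=0\}$ is a manifold. By minimality of $k$, we have $\partial_t^2h=0$ on $\mathcal M$. So $\cN\times\{0\}$ is tangent to $\mathcal M$ everywhere. Locally $\mathcal M=\cN\times Z$, where $Z\subset P$ is a manifold with $T_0Z=P\cap\cP_0$.

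For $\pp\in Z$ we have $h(t,\pp)=h(0,\pp)$. Differentiating at $\pp=0$ shows that $E'(\xx(t,0))-E'(\xx_*)$ vanishes on $P\cap\cP_0$ for small $t$. By analyticity this holds on a ball of $t$ independent of $P$. Smooth pairs are dense in $\cP_0$, so the difference lies in the annihilator of $\cP_0$, which has dimension $k$. Since \eqref{neumann} is an immersion, these differences fill a neighbourhood of $0$ in the annihilator. Fix $L\ne0$ in the annihilator. The set
$$\mathcal T=\{s\in\R:\ E'(\xx)=E'(\xx_*)+sL\text{ for some }\xx\in\xx_*+\cH\}$$
then contains a neighbourhood of $0$.

\emph{Step 4: the segment cannot end.} Every $\xx$ in the definition of $\mathcal T$ is a solution, so $\mathcal T$ is compact by Step 1. Let $\bar s$ be its largest accumulation point. Take $s_l\to\bar s$ in $\mathcal T\setminus\{\bar s\}$, with corresponding solutions $\xx_l\to\bar\xx$. Apply Step 2 at $\bar\xx$, with kernel $\bar\cN$. For large $l$ we have $\xx_l=\bar\xx(t_l,0)$ with $t_l\to0$.

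There is a continuous linear map $\mathsf T:\cP^*\to\bar\cN$ such that $t\mapsto\mathsf TE'(\bar\xx(t,0))$ is a local analytic diffeomorphism. Near $\bar s$, define an analytic curve $t(s)$ by
$$\mathsf TE'(\bar\xx(t(s),0))=\mathsf T(E'(\xx_*)+sL).$$
Then $t(s_l)=t_l$. So the analytic identity $E'(\bar\xx(t(s),0))=E'(\xx_*)+sL$ holds at the points $s_l$, and therefore near $\bar s$. Hence $\mathcal T$ contains a neighbourhood of $\bar s$, contrary to the choice of $\bar s$. Thus $k=0$.
\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{main}]
Part (iii) was proved in Section \ref{s:prelim}. By the implicit function theorem, a nondegenerate smooth solution persists under small smooth changes of its data, and strict stability is preserved. We can thus arrange that $\psi|_\Gamma\not\equiv0$. By Proposition \ref{dense} and separability, there is a sequence $\xx^1,\xx^2,\dots$ of nondegenerate smooth solutions, with data $(f^l,V^l)$ and $f^l\not\equiv0$, that is dense among all smooth solutions. We choose it so that its strictly stable members are dense among the strictly stable solutions.

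By Proposition \ref{dirichlet}, for each $n$ there is $\gamma_n$ such that every $\mathcal D_{f^l,V^l}$ with $l\le n$ is $\sim_{1/n}$ to a piece of $G_{\gamma_n}$. This choice does not involve $B_0$. Proposition \ref{persist} now gives (i) and (ii) for each $\xx^l$ and every admissible $B_0$.

If solutions converge in $\cP$, they converge up to gauge, by the interior bootstrap in the gauge $\dv A=0$. Since the topology of $C^\infty_{\rm loc}$ is metrizable, a diagonal choice gives (i) and (ii) in general.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
At $(1,0)$ and at $(0,A)$ with $A=bx_1e_2$, half the second variation is, respectively,
$$\int|\nabla\varphi-ia|^2+2\kappa^2(\re\varphi)^2+|\curl a|^2,\qquad\int|D_A\varphi|^2-\kappa^2|\varphi|^2+|\curl a|^2 .$$
Both forms are positive definite on $\cH$, the second because $\int|D_A\varphi|^2\ge b\int|\varphi|^2$. This proves (a) and (b).

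For (c) we apply the method of \cite{EP} at the second state. After an isotopy the link is real analytic. Take analytic tubular coordinates $(s,y,z)$ in which it is $\{y=z=0\}$. The Cauchy--Kovalevskaya theorem gives a solution of $-D_A^2\varphi=\kappa^2\varphi$ near the link with $\varphi=y$ and $\partial_z\varphi=i$ on $\{z=0\}$. It vanishes transversally on the link.

By the Lax--Malgrange theorem \cite{Br}, a solution of an elliptic equation with analytic coefficients near a compact set with connected complement is a $C^1$ limit there of global solutions. Apply this to a thin closed tubular neighbourhood of the link. Compact transversal zero sets persist, up to isotopy, under small $C^1$ perturbations. So we may assume that $\varphi$ is a solution in $\R^3$.

For small $\eps$, the implicit function theorem gives strictly stable smooth solutions $(\psi_\eps,A_\eps)\in(\eps\varphi,A)+\cH$ with $\psi_\eps/\eps\to\varphi$ in $H^1$. By the linear equation satisfied by $\psi_\eps/\eps$, the convergence holds in $C^1_{\rm loc}$. Fix a small $\eps$ and apply Theorem \ref{main}(ii).
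\end{proof}

\section{Conclusion}

For a smooth three-dimensional sample with connected boundary, one sequence of real surface coefficients reproduces in the interior every smooth solution of the Ginzburg--Landau system, in every admissible applied field. The strictly stable solutions are reproduced by local minimizers. The resulting states are admissible for the problem of \cite{BB}, with control $u=-i\gamma_n\psi_n$. Hence, for a gauge-invariant tracking cost that is continuous under convergence in $C^\infty_{\rm loc}(\Omega)$, and with no penalty on the control, the infimum over such controls is no larger than the infimum over all smooth Dirichlet data for both $\psi$ and $A$.

The theorem leaves undecided whether a solution that is stable, but not strictly stable, is a limit of local minimizers. It gives neither convergence up to $\Gamma$ nor a bound on $\gamma_n$. The construction uses exponentially thin wires, so it describes the mathematical model and not a coating that could be manufactured.

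\begin{thebibliography}{99}
\bibitem{ABDG} C. Amrouche, C. Bernardi, M. Dauge and V. Girault, Vector potentials in three-dimensional non-smooth domains, Math. Methods Appl. Sci. 21 (1998), 823--864.
\bibitem{BeB} M. Bellieud and G. Bouchitt\'e, Homogenization of elliptic problems in a fiber reinforced structure. Non local effects, Ann. Scuola Norm. Sup. Pisa 26 (1998), 407--436.
\bibitem{BB} F. S. Botelho and E. P. Barros, Existence of solution for an optimal control problem associated to the Ginzburg-Landau system in superconductivity, arXiv:1902.04448.
\bibitem{BCL} H. Brezis, J.-M. Coron and E. H. Lieb, Harmonic maps with defects, Comm. Math. Phys. 107 (1986), 649--705.
\bibitem{Br} F. E. Browder, Approximation by solutions of partial differential equations, Amer. J. Math. 84 (1962), 134--160.
\bibitem{CS} M. Camar-Eddine and P. Seppecher, Closure of the set of diffusion functionals with respect to the Mosco-convergence, Math. Models Methods Appl. Sci. 12 (2002), 1153--1176.
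\bibitem{CCZ} G. Canevari, K. Cherednichenko and A. Zarnescu, A not-so-strange term coming from somewhere, arXiv:2511.20071.
\bibitem{CM} D. Cioranescu and F. Murat, Un terme \'etrange venu d'ailleurs, Coll\`ege de France Seminar, Vol. II, Pitman, 1982, 98--138.
\bibitem{dG} P.-G. de Gennes, Superconductivity of Metals and Alloys, Benjamin, 1966.
\bibitem{EP} A. Enciso and D. Peralta-Salas, Entanglement of vortices in the Ginzburg--Landau equations for superconductors, arXiv:2402.08760.
\bibitem{FJ} H. J. Fink and W. C. H. Joiner, Surface nucleation and boundary conditions in superconductors, Phys. Rev. Lett. 23 (1969), 120--123.
\bibitem{GHS} M. Gunzburger, L. Hou and T. Svobodny, Finite element approximations of an optimal control problem associated with the scalar Ginzburg-Landau equation, Comput. Math. Appl. 21 (1991), 123--131.
\bibitem{Ho} L. H\"ormander, Linear Partial Differential Operators, Springer, 1963.
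\bibitem{JMS} R. Jerrard, A. Montero and P. Sternberg, Local minimizers of the Ginzburg-Landau energy with magnetic field in three dimensions, Comm. Math. Phys. 249 (2004), 549--577.
\bibitem{JS} R. Jerrard and P. Sternberg, Critical points via $\Gamma$-convergence: general theory and applications, J. Eur. Math. Soc. 11 (2009), 705--753.
\bibitem{JM} S. Jimbo and Y. Morita, Ginzburg--Landau equations and stable solutions in a rotational domain, SIAM J. Math. Anal. 27 (1996), 1360--1385.
\bibitem{Ka} A. Kachmar, Magnetic vortices for a Ginzburg-Landau type energy with discontinuous constraint, arXiv:0711.4248.
\bibitem{KS} R. V. Kohn and P. Sternberg, Local minimisers and singular perturbations, Proc. Roy. Soc. Edinburgh Sect. A 111 (1989), 69--84.
\bibitem{LM} L. Lassoued and P. Mironescu, Ginzburg-Landau type energy with discontinuous constraint, J. Anal. Math. 77 (1999), 1--26.
\bibitem{Ro} C. Rom\'an, Metastability of the Meissner state in the three-dimensional Ginzburg--Landau model with pinning, arXiv:2611.00398.
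\bibitem{RS} J. Rubinstein and P. Sternberg, Homotopy classification of minimizers of the Ginzburg-Landau energy and the existence of permanent currents, Comm. Math. Phys. 179 (1996), 257--263.
\bibitem{Wh} B. White, The space of $m$-dimensional surfaces that are stationary for a parametric elliptic functional, Indiana Univ. Math. J. 36 (1987), 567--602.
\bibitem{Zh} Z. Zhao, Green function for Schr\"odinger operator and conditioned Feynman--Kac gauge, J. Math. Anal. Appl. 116 (1986), 309--334.
\end{thebibliography}

\end{document}
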